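# Gaussian Universality of Non-Resonant Discrete Diffusion Models at High Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete and continuous diffusion models both undergo speciation and collapse transitions, and solvable examples suggest that one theory describes both. We show that at high noise the two backward dynamics make the same predictions, for arbitrary data. We assume exact scores and fix an irreducible noise kernel on a finite alphabet that satisfies an explicit non-resonance condition. Uniform kernels and all irreducible binary kernels qualify. For every data distribution and every large $T$, there is a single coupling of the discrete backward process with a matched Ornstein–Uhlenbeck one in which both generate the same sample, and their predictions of every feature of that sample nearly agree at times $t\ge T$. The mean-square discrepancy, relative to the variance of the feature and averaged over any unit time interval, is $O(e^{-cT})$. The constants depend only on the kernel, and not on the dimension, the data or the number of classes. Non-resonance is also necessary: the statement fails for every resonant irreducible kernel. As applications, we transfer high-noise speciation and collapse times between the two models, and we prove the spectral criterion for the first speciation time for every zero-field Ising ferromagnet.

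*Keywords*: Discrete diffusion models, Speciation, Collapse, Universality

## 1. Introduction

A diffusion model generates data by reversing a process that turns the data into noise. Biroli, Bonnaire, de Bortoli and Mézard [1] identified two transitions in the backward dynamics with Gaussian noise. At speciation a trajectory commits to a class, and at collapse it commits to a training sample. Later work has treated critical windows for mixtures [2], classes with equal means [3], and an information-theoretic collapse criterion for general observation channels [4].

Models of language and graphs often use a Markov chain on a finite alphabet in place of Gaussian noise [5]. Takahashi, Takahashi and Kabashima [6] asked whether the continuous theory survives this change. They derived the transition times for a two-class mixture of independent Ising spins, tested the criteria on data, and left open the cases of more classes, more categories and interacting variables.

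We answer their question at high noise by comparing the two dynamics directly. For a non-resonant kernel and any data distribution, the two backward processes can be run on one probability space so that their class posteriors, their denoisers and their posterior weights on training samples all stay close. Closeness holds at all large times except those at which the cloning probability itself changes abruptly. One coupling serves for all features, and the error does not depend on the dimension (Theorem 1). Among irreducible kernels, non-resonance is exactly the condition for this to hold (Theorem 2).

Several earlier results relate discrete and Gaussian noise. Sahoo et al. [7] obtain uniform noise by taking the argmax of Gaussian noise, an operation that discards information. Chen and Wang [8] compare the critical windows of the two models on random training sets. Channel universality theorems [9], and the general form recently given by Zou and Reeves [10], compare free energies and averaged posterior errors. Their error bounds contain a sum of third moments over the sites. For $N$ sites and signal $\theta$ per site, this sum is of order $N\theta^3$, which diverges at the speciation scale $\theta\sim N^{-1/4}$ of [3]. The less-noisy order of channels [11, 12] does give dimension-free comparisons of averaged errors, and part (a) of Theorem 1 is an application of that idea. None of these results couples the posteriors themselves.

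The coupling, part (b) of Theorem 1, is our main contribution. Its proof follows the replacement scheme of Mossel, O'Donnell and Oleszkiewicz [13]. The new difficulty is that we need a transport bound for vector-valued functions of unbounded dimension, for which small influences are not enough. We use a property special to posterior means: in every direction, the effect of one site is small compared with the posterior standard deviation in that direction. A minimax argument then yields a coupling that does not depend on the feature.

Sec. 2 describes discrete diffusion models. Sec. 3 introduces the effective Gaussian model and states the theorems, which are proved in Sec. 4. Sec. 5 draws the consequences for speciation and collapse. Two auxiliary estimates are proved in the appendices.

## 2. Discrete diffusion models

Let $\mathcal A$ be an alphabet with $K\ge2$ letters. The data $X_0\in\mathcal A^N$ have an arbitrary law $P_0$, which may be the empirical law of a training set. In the forward process $(X_t)$, the sites evolve independently under an irreducible generator $\mathcal L$ with stationary law $\pi$.

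The uniform kernel resamples each site from the uniform law at rate one, so its signal at time $t$ is $\theta=e^{-t}$. The discrete-time uniform model of [6] with schedule $(\beta_s)$ is this process observed at the times $-\sum_{s\le n}\log(1-\beta_s)$.

As in [1, 6], we assume ideal learning. The backward process is then the exact time reversal of the forward process, so a coupling of forward paths is also a coupling of backward trajectories.

A *feature* is a function $f$ from $\mathcal A^N$ to a Euclidean space of any dimension. We write $f$ also for $f(X_0)$, and $\operatorname{Var}f=\mathbb E|f-\mathbb Ef|^2$. Its prediction at time $t$ and its *cloning curve* are

$$M^D_t(f)=\mathbb E[f\mid X_t],\qquad \phi^D_f(t)=\mathbb E|M^D_t(f)|^2 .$$

A label that is not determined by $X_0$ is included by taking $f$ to be its conditional expectation given $X_0$. If $f$ is the one-hot class label, then $\phi^D_f(t)$ is the cloning probability of [1, 6]: the probability that two backward trajectories split at time $t$ end in the same class.

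Write $\|\cdot\|_2$ for the $L^2$ norm. The Markov property gives

$$\|M^D_s(f)-M^D_t(f)\|_2^2=\phi^D_f(s)-\phi^D_f(t),\qquad s\le t. \tag{1}$$

In particular, $\phi^D_f$ is non-increasing, and its total variation is at most $\operatorname{Var}f$.

## 3. Effective Gaussian model of discrete diffusion models

Put $d=K-1$. Choose $e:\mathcal A\to\mathbb R^d$ whose coordinates form an orthonormal basis of the mean-zero functions in $L^2(\pi)$. Then $\mathcal Le=-Ae$ for a $d\times d$ matrix $A$. With $v_t(a)=e^{-tA}e(a)$, the single-site transition probability is

$$p_t(b\mid a)=\pi(b)\bigl(1+\langle v_t(a),e(b)\rangle\bigr). \tag{2}$$

The quadratic form of $A$ is the Dirichlet form of the chain. By irreducibility, $A+A^\top\succeq 2gI$ for some $g>0$, and hence $\|e^{-tA}\|\le e^{-gt}$.

The *matched Gaussian model* is the Ornstein–Uhlenbeck process

$$dZ_{t,i}=-AZ_{t,i}\,dt+(A+A^\top)^{1/2}dB_{t,i},\qquad Z_{0,i}=e(X_{0,i}),$$

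with independent Brownian motions $B_{\cdot,i}$. Given $X_0$, the vector $Z_{t,i}$ has mean $v_t(X_{0,i})$ and covariance $\Gamma_t=I-e^{-tA}e^{-tA^\top}$. For uniform noise on $\{\pm1\}$ we have $e(a)=a$ and $A=1$, which is exactly the process of [1]. We define $M^G_t(f)$ and $\phi^G_f(t)$ with $Z_t$ in place of $X_t$. They also satisfy (1).

The functions $1,v_{t,1},\dots,v_{t,d}$ form a basis of the functions on $\mathcal A$. We can therefore expand

$$v_{t,k}\,v_{t,l}=\alpha_{kl}(t)+\langle\chi_{kl}(t),v_t\rangle, \tag{3}$$

where $\alpha_{kl}(t)=\mathbb E_\pi[v_{t,k}v_{t,l}]$ and $\chi_{kl}(t)=\mathbb E_\pi[v_{t,k}v_{t,l}\,e^{tA^\top}e]$.

**Definition.** The kernel $\mathcal L$ is *non-resonant* if $\chi_{kl}(t)\to0$ as $t\to\infty$ for all $k,l$. Otherwise it is *resonant*.

The entries of $\chi_{kl}$ are finite sums of terms $t^ne^{zt}$. For a non-resonant kernel we can thus fix $\gamma\in(0,g]$ such that $\chi_{kl}(t)=O(e^{-\gamma t})$. The condition is easy to check in the following cases.

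- It holds if the largest real part of an eigenvalue of $A$ is less than twice the smallest. This covers every irreducible binary kernel. It also covers resampling at rate one from any positive $\pi$, where $A=I$ and $\gamma=1$.
- If $\mathcal L$ is reversible, take the $e_k$ to be eigenfunctions of $-\mathcal L$ with eigenvalues $\lambda_k$. The kernel is non-resonant exactly when $\mathbb E_\pi[e_ke_le_r]=0$ whenever $\lambda_r\ge\lambda_k+\lambda_l$.

**Theorem 1.** *Let $\mathcal L$ be irreducible and non-resonant. There are constants $C$ and $T_0$, depending only on $\mathcal L$ and $\gamma$, such that the following holds for every $N$, every $P_0$ and every $T\ge T_0$. Put $\varepsilon=e^{-\gamma T}$ and $h=\varepsilon^{1/13}$.*

*(a) For every feature $f$ and every $t\ge T$,*

$$\phi^D_f(t+C\varepsilon)\le\phi^G_f(t)\le\phi^D_f(t-C\varepsilon).$$

*(b) There is one coupling of the paths $(X_t)$ and $(Z_t)$, with $Z_0=e(X_0)$, such that for every feature $f$ and every $t\ge T$,*

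$$\mathbb E\bigl|M^D_t(f)-M^G_t(f)\bigr|^2\le Ch\operatorname{Var}f+C\bigl[\phi^D_f(t-2h)-\phi^D_f(t+2h)\bigr]. \tag{4}$$

The integral of the bracket in (4) over $[T,\infty)$ is at most $4h\operatorname{Var}f$. Hence the same coupling satisfies

$$\int_s^{s+1}\mathbb E\bigl|M^D_t(f)-M^G_t(f)\bigr|^2dt\le 5C\,e^{-\gamma T/13}\operatorname{Var}f\qquad\text{for all }s\ge T\text{ and all }f. \tag{5}$$

Likewise, for each $f$, the left side of (4) is at most $2C\sqrt h\operatorname{Var}f$ for all $t\ge T$ outside a set of length $4\sqrt h$.

For example, let $f$ be the one-hot encoding of the whole sample divided by $\sqrt N$. Then (5) says that the two denoisers, meaning the posterior marginals of the sites, agree in mean square per site.

**Theorem 2.** *Let $\mathcal L$ be irreducible and resonant. There are constants $b,u>0$, times $T_n\to\infty$, and two-class data distributions with features $|f_n|\le1$, such that*

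$$\phi^G_{f_n}(T_n)\ge\phi^D_{f_n}(T_n-u)+b .$$

*Consequently, under every coupling, $\|M^D_t(f_n)-M^G_t(f_n)\|_2\ge b/2$ for all $t\in[T_n-u,T_n]$. Both parts of Theorem 1 fail for $\mathcal L$, whatever the exponent $\gamma>0$.*

## 4. Theoretical analysis

In Secs. 4.1 and 4.2 the kernel is non-resonant and $T_0$ is large. The letter $C$ denotes constants that depend only on $\mathcal L$ and $\gamma$, and $\phi_f$ stands for $\phi^D_f$.

### 4.1. The cloning probability

Let $Y$ be an observation of $X_{0,i}$ through a channel with density $W(y\mid a)$. Let $O$ be another observation, independent of $Y$ given $X_0$. Define

$$p(a)=\mathbb P(X_{0,i}=a\mid O),\qquad c(a)=\mathbb E\bigl[(f-\mathbb E[f\mid O])\mathbf 1_{\{X_{0,i}=a\}}\mid O\bigr].$$

Then $\sum_ac(a)=0$, and Bayes' rule gives

$$\|\mathbb E[f\mid O,Y]\|_2^2-\|\mathbb E[f\mid O]\|_2^2=\mathbb E\,Q_W(p,c),\qquad Q_W(p,c)=\int\frac{|\sum_ac(a)W(y\mid a)|^2}{\sum_ap(a)W(y\mid a)}\,dy. \tag{6}$$

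Write $Q^D_t$ and $Q^G_t$ for this form for the two single-site channels at time $t$. It is additive over the coordinates of $f$, so it suffices to study scalar $c$. The next lemma, proved in Appendix A, is the only place where the smallness of $\chi$ is used.

**Lemma 3.** *Let $t\ge T-2$, let $p$ be a probability vector, and let $\sum_ac(a)=0$. With $m_t=\sum_ac(a)v_t(a)$,*

$$Q^D_t(p,c)\ge(1-C\varepsilon)|m_t|^2,\qquad Q^G_t(p,c)\le(1+C\varepsilon)|m_t|^2 .$$

Put $\tau=C_0\varepsilon$, where $C_0$ is a large constant, and take $T_0$ so large that $2\tau\le h\le 1/2$. Since $|m_{t-\tau}|\le e^{-g\tau}|m_{t-2\tau}|$, Lemma 3 gives

$$Q^G_{t-\tau}\le Q^D_{t-2\tau},\qquad t\ge T-1. \tag{7}$$

Take $X$ and $Z$ independent given $X_0$. For $S\subset[N]$, define the *mixed process*

$$Y^S_{t,i}=\begin{cases}e^{-\tau A}Z_{t-\tau,i},& i\in S,\\ e(X_{t,i}),& i\notin S.\end{cases}$$

Given $X_0$, its sites are independent Markov processes. For both kinds of site, the conditional mean is $v_t(X_{0,i})$, and the conditional expectation of $Y^S_{t+s,i}$ given $X_0$ and the path up to time $t$ is $e^{-sA}Y^S_{t,i}$.

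By (2), the conditional covariance of a discrete site is $I+O(\varepsilon)$ for $t\ge T-1$. For $C_0$ large we therefore have

$$\operatorname{Cov}(e^{-\tau A}Z_{t-\tau,i}\mid X_0)\preceq e^{-2g\tau}I\preceq\operatorname{Cov}(e(X_{t,i})\mid X_0). \tag{8}$$

Now fix $C_0$. Both covariances in (8) are $I+O(\varepsilon)$, and the fourth moments are bounded.

Let $M^S_t(f)=\mathbb E[f\mid Y^S_t]$. The $K$ points $e(a)$ are affinely independent. Hence there is a unique function $H_t$ on $(\mathbb R^d)^N$, affine in each site, with $H_t(e(X_t))=M^D_t(f)$. The following lemma says that this extension of the discrete predictor is nearly optimal for every mixed process.

**Lemma 4.** *For $t\ge T-1$ and every $S$,*

$$\phi_f(t)\le\|M^S_t(f)\|_2^2\le\phi_f(t-2\tau),\qquad \|M^S_t(f)-H_t(Y^S_t)\|_2^2\le\phi_f(t-2\tau)-\phi_f(t).$$

*Proof.* Replace the observations one site at a time by $X_{t-2\tau,i}$. Each replacement increases the mean square of the prediction. For $i\in S$ this follows from (6) and (7), and for $i\notin S$ from the Markov property. Thus $\|M^S_t(f)\|_2^2\le\phi_f(t-2\tau)$.

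Next expand $H_t$ around the conditional mean:

$$H_t(y)=\sum_{U\subset[N]}H_{t,U}\bigl[(y_i-v_t(X_{0,i}))_{i\in U}\bigr]. \tag{9}$$

The maps $H_{t,U}$ are multilinear and depend on $X_0$, but not on $S$. Given $X_0$, the terms at $y=Y^S_t$ are orthogonal, and those with $U\ne\emptyset$ are centered. The mean square of the $U$-term is

$$\operatorname{tr}\Bigl(H_{t,U}\bigotimes_{i\in U}\operatorname{Cov}(Y^S_{t,i}\mid X_0)\;H_{t,U}^\top\Bigr),$$

which is increasing in each covariance. By (8), $H_t(Y^S_t)$ has the same conditional mean as $M^D_t(f)$ and no larger conditional variance. Therefore

$$\|f-H_t(Y^S_t)\|_2^2\le\|f-M^D_t(f)\|_2^2=\|f\|_2^2-\phi_f(t).$$

Since $M^S_t(f)$ is the orthogonal projection of $f$ onto the functions of $Y^S_t$, this yields

$$0\le\|M^S_t(f)-H_t(Y^S_t)\|_2^2\le\|M^S_t(f)\|_2^2-\phi_f(t).$$

The remaining claims follow. ∎

Taking $S=[N]$ gives

$$\phi_f(t)\le\phi^G_f(t-\tau)\le\phi_f(t-2\tau),\qquad t\ge T-1, \tag{10}$$

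which proves Theorem 1(a).

### 4.2. The coupling of backward trajectories

We first treat finitely many features and times. Let $T-h\le t_1<\dots<t_k$ have gaps of at least $h$. Let $f_1,\dots,f_k$ be features with $\sum_j\|f_j\|_2^2\le1$. Write $H^j$ for the function $H_{t_j+h}$ associated with $f_j$, and define

$$F^S_j=H^j(e^{-hA}Y^S_{t_j}),\qquad \tilde F^S_j=\mathbb E\bigl[M^S_{t_j+h}(f_j)\mid Y^S_{t_j}\bigr],$$

$$\kappa=\sum_j\bigl[\phi_{f_j}(t_j+h-2\tau)-\phi_{f_j}(t_j+h)\bigr]\le1.$$

The matrix $e^{-hA}$ acts site by site. We collect the components into vectors $F^S$ and $\tilde F^S$.

Because $H^j$ is affine in each site, $F^S_j=\mathbb E[H^j(Y^S_{t_j+h})\mid Y^S_{t_j}]$. Lemma 4 and Jensen's inequality then give

$$\|F^S_j-\tilde F^S_j\|_2^2\le\phi_{f_j}(t_j+h-2\tau)-\phi_{f_j}(t_j+h),\qquad\text{so}\qquad\|F^S-\tilde F^S\|_2^2\le\kappa. \tag{11}$$

**Proposition 5.** *There is a coupling of $X$ and $Z$, with $Z_0=e(X_0)$, under which*

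$$\|F^\emptyset-F^{[N]}\|_2^2\le C\bigl(h+h^{-5}\sqrt\kappa\bigr).$$

*The constant does not depend on $k$ or on the dimensions of the features.*

*Proof.* We use the inequality [14], valid in every dimension,

$$W_2^2(\mu,\nu)\le4\sup\Bigl\{\int\psi\,d(\mu-\nu):\ \psi\text{ smooth},\ \|\nabla^2\psi\|\le1\Bigr\}. \tag{12}$$

Appendix B includes a short proof. Apply it to the laws of $F^\emptyset$ and $F^{[N]}$ conditionally on $X_0$. A coupling of these two vectors extends to the paths, by sampling each path conditionally on $X_0$ and its own vector. So it suffices to prove

$$\bigl|\mathbb E\psi(F^\emptyset)-\mathbb E\psi(F^{[N]})\bigr|\le C\bigl(h+h^{-5}\sqrt\kappa\bigr) \tag{13}$$

for test functions $\psi$ as in (12) that may also depend on $X_0$.

We use the following consequence of Taylor's formula twice. Suppose that $X_0$ and $F^\circ$ are measurable for a $\sigma$-field $\mathcal G$, and that $\mathbb E[R\mid\mathcal G]=0$. Then $\mathbb E\langle\nabla\psi(F^\circ),R\rangle=0$, so

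$$\bigl|\mathbb E\psi(F^\circ+L+R)-\mathbb E\psi(F^\circ+L)\bigr|\le\|L\|_2\|R\|_2+\tfrac12\|R\|_2^2. \tag{14}$$

*Step 1: choice of blocks.* Let $w_U$ be the sum over $j$ of the mean square of the $U$-term in the expansion (9) of $H^j(e(X_{t_j+h}))$. Then $\sum_Uw_U\le1$. Since $\varepsilon\ll h$,

$$\operatorname{Cov}(e^{-hA}Y^S_{t_j,i}\mid X_0)\preceq e^{-2gh}(1+C\varepsilon)I\preceq e^{-gh}\operatorname{Cov}(e(X_{t_j+h,i})\mid X_0).$$

Hence, for every $S$, the $U$-term of $F^S$ has mean square at most $\bar w_U=e^{-gh|U|}w_U$. These weights satisfy

$$\sum_U|U|\bar w_U\le C/h,\qquad\sum_U|U|^2\bar w_U\le C/h^2 .$$

Put $n=\lceil h^{-5}\rceil$. Partition the sites into blocks $V_1,\dots,V_n$, some of which may be empty, and set

$$a_r=\sum_{U:\,|U\cap V_r|=1}\bar w_U,\qquad b_r=\sum_{U:\,|U\cap V_r|\ge2}\bar w_U .$$

Every partition has $\sum_ra_r\le C/h$. In a uniformly random partition, two given sites share a block with probability $1/n$. We can therefore fix a partition with $\sum_rb_r\le C/(h^2n)$.

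We pass from $S=\emptyset$ to $S=[N]$ by adding one block at a time. In Steps 2–4, fix $r$, and put $V=V_r$ and $S=V_1\cup\dots\cup V_{r-1}$. We compare $F^S$ with $F^{S\cup V}$.

*Step 2: linearization within the block.* Let $\mathcal G_j$ be generated by $X_0$ and the variables $Y^S_{t_j,i}$ with $i\notin V$. Let $\mathcal G$ be generated by all the $\mathcal G_j$.

For $i\in V$, let $\xi_{ij}$ be the value of site $i$ at time $t_j$ minus its conditional mean, and put $\xi_i=(\xi_{ij})_{j\le k}$. It has a discrete version $\xi^D_i$, which enters $F^S$, and a Gaussian version $\xi^G_i$, which enters $F^{S\cup V}$. Given $\mathcal G$, the vectors $\xi_i$ are centered and independent over $i\in V$.

Group the terms of (9) according to whether $|U\cap V|$ is $0$, $1$ or larger. In both versions this gives

$$F=F^\circ+L+R,\qquad L_j=\sum_{i\in V}B_{ij}\xi_{ij}.$$

The vector $F^\circ_j$ and the matrices $B_{ij}$ are $\mathcal G_j$-measurable, and they are the same in the two versions. Moreover $\|L\|_2^2\le a_r$, $\|R\|_2^2\le b_r$ and $\mathbb E[R\mid\mathcal G]=0$. By (14), the total cost of dropping $R$, in both versions and for all blocks, is at most

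$$\sum_r\bigl(2\sqrt{a_rb_r}+b_r\bigr)\le C\bigl(h^{-3/2}n^{-1/2}+h^{-2}n^{-1}\bigr)\le Ch. \tag{15}$$

*Step 3: one site is small compared with the posterior covariance.* Orthogonality gives

$$B_{ij}=\mathbb E\bigl[F^S_j(\xi^D_{ij})^\top\mid\mathcal G_j\bigr]\operatorname{Cov}(\xi^D_{ij}\mid X_0)^{-1}.$$

Define $\tilde B_{ij}$ by the same formula with $\tilde F^S_j$ in place of $F^S_j$. Bessel's inequality and (11) give, in the Frobenius norm,

$$\mathbb E\sum_{i,j}\|B_{ij}-\tilde B_{ij}\|_F^2\le C\kappa,\qquad\mathbb E\sum_{i,j}\|\tilde B_{ij}\|_F^2\le C. \tag{16}$$

By (14), replacing $B$ with $\tilde B$ costs at most $C\sqrt\kappa$ in either version.

Fix $j$, and write $Y=Y^S_{t_j+h}$, $M=\mathbb E[f_j\mid Y]$ and $\theta_j=e^{-\gamma t_j}$. For $i\in V$, let $M^{(i)}$ be the prediction of $f_j$ from $Y$ with site $i$ omitted. Site $i$ is discrete in $Y$. By (2), it contributes the likelihood factor

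$$\ell=1+\langle v_{t_j+h}(X_{0,i}),Y_i\rangle=1+O(\theta_j).$$

Removing this factor from the posterior gives

$$M^{(i)}-M=\frac{\operatorname{Cov}(f_j,1/\ell\mid Y)}{\mathbb E[1/\ell\mid Y]}.$$

By the Cauchy–Schwarz inequality, every vector $y$ satisfies

$$\langle y,M-M^{(i)}\rangle^2\le C\theta_j^2\,\langle y,\operatorname{Cov}(f_j\mid Y)\,y\rangle. \tag{17}$$

The Markov property gives $\tilde F^S_j=\mathbb E[M\mid X_0,Y^S_{t_j}]$. Also, given $X_0$, the centered variable $\xi^D_{ij}$ is independent of all other sites. Therefore

$$\mathbb E\bigl[\tilde F^S_j(\xi^D_{ij})^\top\mid\mathcal G_j\bigr]=\mathbb E\bigl[(M-M^{(i)})(\xi^D_{ij})^\top\mid\mathcal G_j\bigr].$$

Put $\Sigma_j=\mathbb E[\operatorname{Cov}(f_j\mid Y)\mid\mathcal G_j]$. The last identity, (17) and Cauchy–Schwarz yield

$$\tilde B_{ij}\tilde B_{ij}^\top\preceq C\theta_j^2\,\Sigma_j\qquad\text{for all }i\in V. \tag{18}$$

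Let $\Sigma$ and $\tilde B_i$ be the block-diagonal matrices with blocks $\Sigma_j$ and $\tilde B_{ij}$. Then $\mathbb E\operatorname{tr}\Sigma\le1$. By (18), in either version we can write

$$\tilde B_i\xi_i=\Sigma^{1/2}z_i,\qquad|z_i|^2\le C\sum_j\theta_j^2|\xi_{ij}|^2.$$

The gaps between the $t_j$ are at least $h$, so $\mathbb E[|z_i|^2\mid\mathcal G]\le C\varepsilon^2/h$.

*Step 4: replacement of the sites.* Condition on $\mathcal G$. With $\sigma=h^4$ and a standard Gaussian vector $\zeta$, define

$$\psi_\sigma(y)=\mathbb E_\zeta\,\psi(y+\sigma\Sigma^{1/2}\zeta).$$

Then $|\psi_\sigma-\psi|\le\frac12\sigma^2\operatorname{tr}\Sigma$ and $\|\nabla^2\psi_\sigma\|\le1$. A shift by $z/\sigma$ changes the standard Gaussian density by at most $|z|/\sigma$ in $L^1$. Hence

$$\|\nabla^2\psi_\sigma(y+\Sigma^{1/2}z)-\nabla^2\psi_\sigma(y)\|\le|z|/\sigma. \tag{19}$$

In $\psi_\sigma(F^\circ+\sum_{i\in V}\tilde B_i\xi_i)$, replace $\xi^D_i$ by $\xi^G_i$ one site at a time, and expand to second order in $\tilde B_i\xi_i$. The first-order terms have mean zero. By (19) and the fourth-moment bound, the remainder in either version is at most

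$$\sigma^{-1}\,\mathbb E\bigl[|\tilde B_i\xi_i|^2|z_i|\bigm|\mathcal G\bigr]\le\frac{C\varepsilon}{\sigma\sqrt h}\,\|\tilde B_i\|_F^2 .$$

The second-order terms differ by at most $\|\Delta\|\,\|\tilde B_i\|_F^2$, where $\Delta=\operatorname{Cov}(\xi^D_i\mid X_0)-\operatorname{Cov}(\xi^G_i\mid X_0)$. The diagonal blocks of $\Delta$ are $O(\varepsilon)$, and $\Delta_{lj}=e^{-(t_l-t_j)A}\Delta_{jj}$ for $l\ge j$. Summing the norms of the blocks along a row gives $\|\Delta\|\le C\varepsilon/h$.

Now sum over $i\in V$, average over $\mathcal G$ and use (16). Since $\varepsilon=h^{13}$, the cost of Steps 3 and 4 for one block is at most

$$C\Bigl(\sqrt\kappa+\sigma^2+\frac{\varepsilon}{\sigma\sqrt h}+\frac\varepsilon h\Bigr)\le C\bigl(\sqrt\kappa+h^8\bigr).$$

Multiplying by $n$ and adding (15) proves (13). ∎

*Proof of Theorem 1(b).* Both sides of (4) are additive over the coordinates of $f$, unchanged by adding a constant to $f$, and quadratic under scaling. It therefore suffices to consider scalar features with mean zero and variance one.

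Take finitely many pairs $(f^q,s_q)$ of this kind with $s_q\ge T$, and a probability vector $(\nu_q)$. Put

$$\Omega_q=\phi_{f^q}(s_q-2h)-\phi_{f^q}(s_q+2h).$$

We first find a coupling that satisfies the $\nu$-average of (4).

Choose a grid of mesh $h$ with a uniformly random shift. Let $t(q)$ be its point in $(s_q-h,s_q]$. Let $t_1<\dots<t_k$ be the distinct values of $t(q)$, and put

$$f_j=\bigl(\sqrt{\nu_q}\,f^q\bigr)_{q:\,t(q)=t_j}.$$

Each $t(q)$ is uniform on an interval of length $h$, and each $\phi_{f^q}$ is monotone with values in $[0,1]$. So the average of $\kappa$ over the shift is at most $2\tau/h\le Ch^{12}$. Fix a shift for which this bound holds. Proposition 5 gives a coupling with $\|F^\emptyset-F^{[N]}\|_2^2\le Ch$.

Consider the coordinate $q$ of these vectors, divided by $\sqrt{\nu_q}$, and write $t=t(q)$ and $s=s_q$.

- The coordinate of $F^\emptyset$ is $\mathbb E[M^D_{t+h}\mid X_t]$. By Jensen's inequality and (1), it is within $\sqrt{\Omega_q}$ of $M^D_t$ in $L^2$. In turn, $M^D_t$ is within $\sqrt{\Omega_q}$ of $M^D_s$.
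- By Lemma 4, as in (11), the coordinate of $F^{[N]}$ is within $\sqrt{\Omega_q}$ of $\mathbb E[M^G_{t+h-\tau}\mid Z_{t-\tau}]$. By (1) and (10), this is within $\sqrt{\Omega_q}$ of $M^G_{t-\tau}$, which is within $\sqrt{\Omega_q}$ of $M^G_s$.

Thus, for a constant $C_1$ depending only on $\mathcal L$ and $\gamma$, the quantities

$$J_q=\|M^D_{s_q}(f^q)-M^G_{s_q}(f^q)\|_2^2-C_1(h+\Omega_q)$$

satisfy $\sum_q\nu_qJ_q\le0$ under this coupling.

It remains to remove the dependence on $\nu$. Let $\mathcal C$ be the set of couplings of the two path laws with $Z_0=e(X_0)$. It is convex and weakly compact. Each $J_q$ is affine on $\mathcal C$. It is also continuous, because each prediction is an $L^2$ limit of bounded continuous functions of its own path, and the marginals are fixed.

The image of $\mathcal C$ under $(J_q)_q$ is therefore compact and convex. If it missed the nonpositive orthant, a separating hyperplane would give a probability vector $\nu$ with $\sum_q\nu_qJ_q>0$ on all of $\mathcal C$. We have just excluded this. So one coupling satisfies (4) for any given finite set of pairs. By compactness of $\mathcal C$, one coupling satisfies it for all pairs. ∎

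### 4.3. Resonant kernels

*Proof of Theorem 2.* There are indices $k,l$, a number $b_0>0$ and times $T_n\to\infty$ with $|\chi_{kl}(T_n)|\ge b_0$. Write $v=v_{T_n}$.

The map $c\mapsto m=\sum_ac(a)v(a)$ is a bijection from the zero-sum vectors onto $\mathbb R^d$. Choose $c\ne0$ with $|c(a)|\le\pi(a)$ such that $m$ is a positive multiple of $\chi_{kl}(T_n)$. Then $m\to0$, and (3) gives

$$\sum_ac(a)v_k(a)v_l(a)\ge b_0|m| .$$

Let $\omega=\pm1$ be a fair label. Given $\omega$, let the sites be independent with law $\pi+\omega c$. Take $f_n=\mathbb E[\omega\mid X_0]$ and $N=\lceil\iota/|m|^2\rceil$, where $\iota>0$ is a small constant.

At time $T_n-u$, a discrete site has law $\pi(1+\omega\langle e^{uA}m,e\rangle)$. Let $P_\pm$ be the two resulting product laws. The squared Hellinger distance is subadditive over sites, so

$$\phi^D_{f_n}(T_n-u)=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\bigl(\sqrt{P_+}-\sqrt{P_-}\bigr)^2\le(1+o(1))N|e^{uA}m|^2\le e^{2u\|A\|}\iota+o(1).$$

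For the Gaussian model, put $\rho=1+b_0^2/2$ and

$$G(z)=\frac{\langle m,z\rangle}{|m|}+\frac{b_0}2(z_kz_l-\delta_{kl}).$$

When the input has law $\pi$, a Gaussian site has mean zero and covariance $I$. It follows that, given $\omega$, the variable $G(Z_{T_n,i})$ has mean $\omega\mu$ with $\mu\ge\rho|m|$. Its law tends to that of $G$ at a standard Gaussian vector, with convergence of moments, so its second moment is at most $\rho+o(1)$.

Projecting $\omega$ onto $\sum_iG(Z_{T_n,i})$ gives

$$\phi^G_{f_n}(T_n)\ge\frac{N\mu^2}{\rho+o(1)+N\mu^2}\ge\frac{\rho\iota}{1+\rho\iota}-o(1).$$

Since $\rho>1$, we can choose $\iota$ and $u$ so small that $\rho\iota/(1+\rho\iota)>e^{2u\|A\|}\iota$. This proves the first claim for large $n$.

For $t\in[T_n-u,T_n]$, monotonicity of the cloning curves gives

$$\|M^D_t-M^G_t\|_2\ge\sqrt{\phi^G_{f_n}(t)}-\sqrt{\phi^D_{f_n}(t)}\ge b/2 .$$

The first claim contradicts part (a) of Theorem 1, and the last inequality contradicts (5). ∎

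The discrepancy can appear at leading order. The unit-rate nearest-neighbor walk on a path with three letters has $\lambda_1=1$, $\lambda_2=3$ and $\mathbb E_\pi[e_1^2e_2]\ne0$. Take $c$ to be a fixed small multiple of $\pi e_2$. The Hellinger bound gives $\phi^D\le CNe^{-6t}$. The statistic $\sum_i(Z_{t,i,1}^2-1)$ gives $\phi^G\to1$ when $Ne^{-4t}\to\infty$. So at $t=a\log N$ with $1/6<a<1/4$, the Gaussian trajectory has committed to its class, while the discrete one carries vanishing information about it.

Masking noise is not irreducible, and it lies outside the Gaussian class for a different reason. For the two-point data $\pm(1,\dots,1)$, its prediction of the sign takes only the values $-1,0,1$. The Gaussian prediction is $\tanh(s+\sqrt s\,\zeta)$, where $s=N/(e^{2t}-1)$ and $\zeta$ is standard normal. No change of time matches these laws during the transition.

## 5. Speciation and collapse

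### 5.1. The speciation time

For a class labeling and a level $q$, define the speciation times

$$t^D_S=\inf\{t:\phi^D(t)\le q\},\qquad t^G_S=\inf\{t:\phi^G(t)\le q\}.$$

Suppose that the kernel is non-resonant and that one of these times is finite and at least $T_0+2$. Theorem 1(a) then gives

$$|t^D_S-t^G_S|\le Ce^{-\gamma t^G_S}.$$

This holds for any number of classes and any interactions. Every diverging speciation time of the matched Gaussian model is therefore a speciation time of the discrete model, including its additive constant. By Theorem 1(b), the random trajectories of the class posterior agree as well, in the sense of (4) and (5).

Let $\Lambda$ be the top eigenvalue of the data covariance. For binary uniform noise, the criterion $\Lambda\theta^2=1$ of [6] reads $t_S=\frac12\log\Lambda$, exactly as in [1]. The value $\frac14\log\Lambda$ in the comparison made in [6] comes from setting $\theta=e^{-2t}$, whereas the matched model has $\theta=e^{-t}$.

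The criterion cannot give the speciation time of every labeling, since classes can have equal means [3]. For ferromagnets, it does give the time at which the first feature becomes predictable.

**Proposition 6.** *Let $P_0(x)\propto\exp(\sum_{i<j}J_{ij}x_ix_j)$ on $\{\pm1\}^N$ with all $J_{ij}\ge0$, and let the noise be uniform. For $t>0$, put $y=\Lambda/(e^{2t}-1)$. Then*

$$\frac y{1+y}\le\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}M^D_t(f)}{\operatorname{Var}f}\le1-e^{-y}.$$

*Proof.* Let $w$ be a top unit eigenvector of the covariance. Regressing $\langle w,X_0\rangle$ on $\langle w,X_t\rangle$ explains the fraction $\theta^2\Lambda/(1-\theta^2+\theta^2\Lambda)=y/(1+y)$ of its variance. This is the lower bound.

For the upper bound we may take $f$ scalar. Given $X_0$, both $X_{t,i}$ and $Z_{t,i}$ have mean $\theta X_{0,i}$ and variance $1-\theta^2$. The argument based on (9), with $\tau=0$, therefore gives $\phi^D_f(t)\le\phi^G_f(t)$ for all $t>0$.

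The Gaussian bound is the localization argument of [15, 16]. Observing $Z_t$ is equivalent to observing $sX_0+B_s$, where $s=1/(e^{2t}-1)$ and $B$ is a standard Brownian motion. The posterior is $P_0$ in an external field.

For every external field, the FKG inequality and the inequality of Ding, Song and Sun [17] give

$$0\le\operatorname{Cov}_{\rm field}(x_i,x_j)\le\mathbb E_{P_0}[x_ix_j].$$

So the posterior covariance matrix has norm at most $\Lambda$. Let $\mathcal V(s)$ be the mean posterior variance of $f$. The filtering equation and Cauchy–Schwarz give

$$-\mathcal V'(s)=\mathbb E|\operatorname{Cov}_s(f,X_0)|^2\le\Lambda\,\mathcal V(s).$$

Hence $\mathcal V(s)\ge e^{-y}\operatorname{Var}f$, which proves the upper bound. ∎

Thus, on any graph and at any temperature, no feature is appreciably predictable when $y\ll1$, and the first principal component is almost determined when $y\gg1$.

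### 5.2. The collapse time

Let $P_0$ be uniform on a fixed training set of $p$ points, and let $f$ be the one-hot index of the point. Then $M^D_t(f)$ is the vector of posterior weights, and $\phi^D_f$ is the cloning probability used in [6] to detect collapse. Theorem 1 applies with no dependence on $p$. We only need to check when collapse takes place at high noise.

Take uniform noise, and suppose that the training points have pairwise Hamming distance at least $\delta N$. For two distinct input letters, the Bhattacharyya coefficient of the output laws is at most $1-\theta^2/4$.

The quantity $1-\phi^D_f$ is the mean total weight of the incorrect points. The weight of each incorrect point is at most the square root of its likelihood ratio against the true point. Therefore

$$1-\phi^D_f(t)\le p\exp(-\delta N\theta^2/4).$$

At $T=\frac12\log\bigl(\delta N/(8\log p)\bigr)$ the right side equals $1/p$.

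If $\delta$ is fixed, $p\to\infty$ and $\log p=o(N)$, then $T\to\infty$. The backward process has already collapsed when it reaches $T$, so Theorem 1 covers the whole transition. The two cloning curves agree up to a time shift $O(\sqrt{\log p/N})$, and the posterior weights are coupled as in (4). When $\log p$ is proportional to $N$, this $T$ stays bounded, and we make no claim that the two collapse times coincide.

## 6. Summary

For a fixed irreducible non-resonant kernel with exact scores, the high-noise backward dynamics of a discrete diffusion model is described by its matched Gaussian model, for all data. A single coupling makes the predictions of all features agree in the sense of (4), with constants independent of the dimension. For every resonant irreducible kernel, the matched Gaussian model commits strictly earlier on some two-class data. This settles the question of [6] in the high-noise regime for irreducible kernels, including many classes and interacting variables.

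The result has three limitations. The constants depend on the kernel, so alphabets that grow with $N$ are not covered. The coupling is shown to exist, but we give no procedure that simulates one process from the other. Finally, the exponent $1/13$ has not been optimized.

## Appendix A. Proof of Lemma 3

Write $v=v_t$ and $m=m_t$. For $t\ge T-2$ we have

$$|v|\le C\varepsilon,\quad|\alpha_{kl}|\le C\varepsilon^2,\quad|\chi_{kl}|\le C\varepsilon,\quad\|\Gamma_t^{-1}\|\le1+C\varepsilon^2 .$$

Put $\bar v=\sum_ap(a)v(a)$. By (2),

$$Q^D_t=\sum_b\pi(b)\frac{\langle m,e(b)\rangle^2}{1+\langle\bar v,e(b)\rangle}\ge(1-C\varepsilon)|m|^2 .$$

After an affine change of its output, the Gaussian channel returns $u_a+\zeta$, where $u_a=\Gamma_t^{-1/2}(v(a)-\bar v)$ and $\zeta$ is standard Gaussian. Its likelihood ratio against $\zeta$ is $L_a=\exp(\langle u_a,\zeta\rangle-|u_a|^2/2)$.

Since $\sum_ap(a)u_a=0$, Jensen's inequality gives $\sum_ap(a)L_a\ge e^{-C\varepsilon^2}$. Also $\mathbb EL_aL_b=e^{\langle u_a,u_b\rangle}$. Hence

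$$Q^G_t\le e^{C\varepsilon^2}\,\mathbb E\Bigl(\sum_ac(a)L_a\Bigr)^2=e^{C\varepsilon^2}\sum_{n\ge1}\frac1{n!}\Bigl|\sum_ac(a)u_a^{\otimes n}\Bigr|^2. \tag{A.1}$$

The term $n=1$ is at most $(1+C\varepsilon^2)|m|^2$.

For the other terms, give a function $q=\alpha+\langle\chi,v\rangle$ on $\mathcal A$ the norm $\|q\|_*=|\alpha|/\varepsilon+|\chi|$. Because $\sum_ac(a)=0$,

$$\Bigl|\sum_ac(a)q(a)\Bigr|\le\|q\|_*|m| .$$

By (3) and the bounds above, multiplication by $v_k-\bar v_k$ has operator norm at most $C\varepsilon$ for $\|\cdot\|_*$. A product of $n$ such factors therefore has norm at most $(C\varepsilon)^n/\varepsilon$. It follows that

$$\Bigl|\sum_ac(a)u_a^{\otimes n}\Bigr|^2\le\|\Gamma_t^{-1}\|^n\,d^n\,(C\varepsilon)^{2n}\varepsilon^{-2}|m|^2 .$$

The terms with $n\ge2$ in (A.1) thus sum to at most $C\varepsilon^2|m|^2$, which proves the lemma. ∎

## Appendix B. The transport inequality

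Inequality (12) is due to Bołbotowski and Bouchitté [14]. We give a proof using the regularization of Lasry and Lions [18]. For a bounded continuous function $u$, put

$$\hat u(y)=\inf_x\bigl[u(x)+\tfrac12|x-y|^2\bigr],\qquad w(x)=\sup_y\bigl[\hat u(y)-|x-y|^2\bigr].$$

Then $\hat u\le w\le u$. The function $w+|x|^2$ is a supremum of affine functions, so it is convex. Moreover,

$$w(x)-|x|^2=\sup_y\bigl[\hat u(y)-\tfrac12|y|^2-\tfrac12|y-2x|^2\bigr].$$

The expression in brackets is jointly concave in $(x,y)$, so $w-|x|^2$ is concave. Hence $\nabla w$ is $2$-Lipschitz, and $w/2$ is a uniform limit of smooth functions with Hessian norm at most one.

By Kantorovich duality, $\frac12W_2^2(\mu,\nu)$ is the supremum over $u$ of $\int\hat u\,d\mu-\int u\,d\nu$. This quantity is at most $\int w\,d(\mu-\nu)$, which proves (12). ∎
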